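# Sharp bounds on direct effects on recurrent events: duality and minimax estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment that prolongs life leaves more time for recurrent events, so a difference in mean event counts does not show that the treatment acts on the events themselves. We study what a two-arm randomized trial with complete follow-up reveals about such direct effects when recurrences and death have arbitrary unmeasured common causes. The estimands compare an individual's two potential counts over the period in which the individual would be alive under both treatments. Their sharp bounds are optimal transport problems between laws of entire event histories. For the mean difference, we reduce this problem to a minimization over two monotone functions of time. We deduce that the empirical bounds converge at rate $n^{-1/2}$ under a moment condition slightly stronger than finite variance. No smoothness, hazard model, bound on the number of events or monotone effect on survival is needed. For an arbitrary contrast $\varphi$, with values in $[0,1]$, of counts bounded by $K$, we show that the minimax risk of estimating the sharp upper bound is $\Gamma(\varphi)/2+O(\sqrt{K/n})$, where $\Gamma(\varphi)$ is explicit. Each such bound is therefore either estimable at the parametric rate, uniformly over all laws, or not uniformly consistently estimable. For the mean difference of bounded outcomes, we also give finite-sample confidence limits and extensions to censoring and sensitivity analysis.

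## 1. Introduction

Trials in chronic disease often record repeated hospital admissions or adverse events in patients who may die during follow-up. In the Systolic Blood Pressure Intervention Trial, intensive treatment led to more acute kidney injury and fewer deaths (SPRINT Research Group, 2015). Janvin et al. (2024) used this example to ask whether a treatment causes recurrent events or merely keeps patients alive long enough to have them.

They answered by identifying controlled direct and separable effects. Identification requires that the common causes of recurrences and death are measured, even in a perfectly randomized trial. Estimation also requires models for how the hazards depend on the event history. Later work has developed tests for separable effects (Huang et al., 2026) and flexible estimators of the total effect (Baer et al., 2023; Rytgaard and van der Laan, 2024). Zhao et al. (2026) proposed comparing outcomes during the time an individual would survive under both treatments. They identified this effect under monotone survival, principal ignorability and substitution variable conditions.

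For an outcome measured once, such assumptions can be avoided by reporting trimming bounds (Zhang and Rubin, 2003; Lee, 2009; see also Kwon and Roth, 2024). For recurrent events, trimming is not sharp, because it matters both who would have died and when. Sharp bounds on functionals of two potential outcomes are values of optimal transport problems (Ji et al., 2023; Galichon and Henry, 2026). This does not by itself make them estimable, since empirical transport costs generally suffer from the curse of dimensionality (Dudley, 1969). Faster rates are known for regular costs when one of the two laws is low dimensional (Hundrieser et al., 2024a). Here both laws are infinite dimensional and the cost is discontinuous.

In this work, we show that the sharp bounds on the mean effect can nevertheless be estimated at the parametric rate, under a moment condition alone (Theorems 1 and 2). We then determine, for every contrast of bounded counts, whether its sharp bounds can be estimated uniformly over all laws, and we find the exact limit of the minimax risk (Theorem 3). For example, the least possible proportion of patients with *more* events under treatment is estimable at rate $n^{-1/2}$. For the least possible proportion with a *different* number of events, no estimator has smaller worst-case error than the constant $1/2$.

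We use several existing tools. Bounding the complexity of a dual class is the strategy of Hundrieser et al. (2024a,b). Our treatment of unbounded outcomes follows the decomposition idea of Staudt and Hundrieser (2025). Confidence limits from estimated dual functions are due to Ji et al. (2023). To our knowledge, the reduction to monotone functions and the classification of contrasts are new.

Sections 2 and 3 describe the data and the estimands. Section 4 gives the bounds and Section 5 studies their estimation. Section 6 contains an example and Section 7 a discussion. Proofs are in the appendices.

## 2. Data structure

Let $A\in\{0,1\}$ be the assigned treatment and $\tau$ the end of follow-up. Let $T\in[0,\tau]$ be the smaller of $\tau$ and the time of death. An individual has events at times $0\le S_1\le S_2\le\dots<T$, and
$$Y(t)=\#\{k\ge1:S_k<t\}.$$
We put $S_0=-\infty$, and $S_k=\infty$ for $k>Y(\tau)$. We call $O=(T,Y)$ a history.

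Except in Sec. 5.2, $Y$ need not be a count. It may be any nondecreasing, left-continuous real process with $Y(0)=0$ that is constant from $T$ onwards, such as cumulative cost or time in hospital.

Let $O^a=(T^a,Y^a)$ be the history under treatment $a$, with law $P_a$. We assume randomization, $A\perp\!\!\!\perp(O^0,O^1)$, and consistency, $O=O^A$. We observe independent i.i.d. samples of sizes $n_0$ and $n_1$ from $P_0$ and $P_1$, with empirical laws $\hat P_0$ and $\hat P_1$. There is no loss to follow-up until Sec. 5.3.

We write $n=\min(n_0,n_1)$ and $Ph=\int h\,dP$. The letter $C$ denotes a universal constant that may change between lines.

## 3. Counterfactual estimands

### 3.1. Effects while alive under both treatments

Let $M=T^0\wedge T^1$ and define
$$\theta=E[c(O^0,O^1)],\qquad c(O^0,O^1)=Y^1(M)-Y^0(M).\tag{1}$$
This is the continuous time version of the cumulative "while guaranteed-survival" effect of Zhao et al. (2026). It compares the same individuals over the same periods, and it involves no intervention on death. The total effect decomposes as
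$$E[Y^1(\tau)-Y^0(\tau)]=\theta+E[Y^1(\tau)-Y^1(M)]-E[Y^0(\tau)-Y^0(M)].$$
The last two terms count events during the lifetime that treatment adds or removes.

Suppose that treatment affects recurrences only through death, meaning that $Y^a(t)=\tilde Y(t\wedge T^a)$ for a single process $\tilde Y$. Then $\theta=0$, however the death times depend on treatment, past events and frailty. A nonzero $\theta$ therefore establishes a direct effect.

For counts bounded by $K\ge1$ and a function $\varphi:\{0,\dots,K\}^2\to\mathbb R$, we also consider
$$\psi_\varphi=E[\varphi(Y^1(M),Y^0(M))].\tag{2}$$
For example, the functions $\varphi(x,y)=I(x-y>r)$ give the distribution of the individual effect.

### 3.2. Relation to separable effects

Janvin et al. (2024) consider treatment components $A_Y$ and $A_D$. Suppose that their full isolation condition holds at the individual level, so that
$$T^{a_Y,a_D}=T^{a_D},\qquad Y^{a_Y,a_D}(t)=\tilde Y^{a_Y}(t\wedge T^{a_D}).$$
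The separable direct effect at $a_D=0$ then satisfies
$$E[Y^{1,0}(\tau)-Y^{0,0}(\tau)]\ \ge\ E[Y^1(M)]-E[Y^0(\tau)].\tag{3}$$
Equality holds if $\tilde Y^1=Y^1$, which the two-arm trial cannot exclude. If $T^0\le T^1$, both sides equal $\theta$. None of our theorems assumes isolation.

## 4. Partial identification

Every coupling of $P_0$ and $P_1$ is compatible with the data, because $(O^0,O^1)$ may itself act as an unmeasured baseline variable. The couplings form a convex set. The possible values of $\theta$ therefore form an interval, whose endpoints $\theta^-$ and $\theta^+$ are the infimum and supremum of (1) over all couplings. We call these the sharp bounds, and we define $\psi_\varphi^\pm$ in the same way. Since
$$\theta^-(P_0,P_1)=-\theta^+(P_1,P_0),\qquad \psi_\varphi^-=-\psi^+_{-\varphi},$$
it suffices to study upper bounds.

For bounded nondecreasing functions $u,v$ on $[0,\tau]$, define
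$$
\begin{aligned}
f_{u,v}(O)&=\max\Big\{u(T)-Y(T),\ \sup_{s\le T}\,[v(s)-Y(s)]\Big\},\\
g_{u,v}(O)&=\max\Big\{Y(T)-v(T),\ \sup_{s\le T}\,[Y(s)-u(s)]\Big\}.
\end{aligned}
$$
Every pair of histories satisfies
$$c(O^0,O^1)\le f_{u,v}(O^0)+g_{u,v}(O^1).\tag{4}$$
If $T^0\le T^1$, this follows by adding the two terms that contain $u$, with $s=T^0$. Otherwise, add the two terms that contain $v$, with $s=T^1$.

Each pair $(u,v)$ thus bounds $\theta$ by a sum of two observable means. Our first result shows that no other inequalities are needed.

**Theorem 1.** *Suppose that $Y(\tau)$ has finite mean in both arms. Then*
$$\theta^+=\inf_{u,v}\{P_0f_{u,v}+P_1g_{u,v}\},\tag{5}$$
*where $u$ and $v$ range over bounded nondecreasing functions. If $Y(\tau)\le K$ in both arms, they can be restricted to take values in $[0,2K]$.*

Transforming the outcome gives bounds for other estimands.

* **Ratios.** Provided the denominator is positive, $E[Y^1(M)]/E[Y^0(M)]\le r$ holds for all couplings exactly when $\theta^+\le0$ for the outcomes $rY^0$ and $Y^1$.
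* **Individual rates.** Let $Y(\tau)\le K$, and let $w\ge0$ be continuous and nonincreasing, such as $w(t)=1/(1+t)$. The outcome $Kw(0)-w(t\wedge T)\{K-Y(t)\}$ is nondecreasing. Its effect (1) is $E[w(M)\{Y^1(M)-Y^0(M)\}]$.
* **Separable effects.** Under the isolation condition of Sec. 3.2, the sharp lower bound on the effect in (3) is obtained by computing $\theta^-$ with the control outcome set to zero, and then subtracting $E[Y^0(\tau)]$.

## 5. Estimation

### 5.1. The mean effect

Let $\hat\theta^\pm=\theta^\pm(\hat P_0,\hat P_1)$. These estimators have no tuning parameters. For counts, the empirical version of (5) involves $u$ and $v$ only at zero, at the observed values of $T$, and at or just after the observed event times. It is a linear program whose size is linear in the number of individuals plus the number of events.

**Theorem 2.** *Let*
$$R=\sum_{a=0}^1\int_0^\infty\sqrt{P_a(Y(\tau)>y)}\,dy.$$
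*For all $P_0,P_1$ with $R<\infty$ and all sample sizes,*
$$E|\hat\theta^\pm-\theta^\pm|\le\frac{CR}{\sqrt n}.$$

A finite moment of any order above two implies $R<\infty$. The error bound does not depend on how the hazards vary with the history, and the hazards need not exist.

The rate cannot be improved, because $\theta^\pm$ is a difference of means when nobody dies. The moment condition cannot be weakened for this estimator (Appendix B).

### 5.2. General contrasts

Let $\mathcal P_K$ be the set of all pairs $(P_0,P_1)$ of laws of histories with at most $K$ events. With $n$ individuals in each arm, define the minimax risk
$$\mathcal R_n(\varphi)=\inf_{\tilde\psi}\ \sup_{\mathcal P_K}E|\tilde\psi-\psi_\varphi^+|,$$
where the infimum is over all estimators. Let $\hat\psi^+_\varphi$ be the sharp upper bound for $(\hat P_0,\hat P_1)$.

Define $\Gamma(\varphi)$ as the largest of the numbers
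$$\varphi(x,y)-\max\{\varphi(x',y),\varphi(x'',y'')\},\qquad x'\le x\le x'',\quad y''\le y,\tag{6}$$
$$\varphi(x,y)-\max\{\varphi(x,y'),\varphi(x'',y'')\},\qquad y'\le y\le y'',\quad x''\le x.\tag{7}$$
Taking equality in the constraints shows that $\Gamma(\varphi)\ge0$.

**Theorem 3.** *For every $\varphi:\{0,\dots,K\}^2\to\mathbb R$ and every $n$,*
$$\frac{\Gamma(\varphi)}2\ \le\ \mathcal R_n(\varphi)\ \le\ \frac{\Gamma(\varphi)}2+C(\max\varphi-\min\varphi)\sqrt{\frac Kn}.$$
*The estimator $\hat\psi_\varphi^++\Gamma(\varphi)/2$ satisfies the upper bound. If $\Gamma(\varphi)=0$ and $\varphi$ is not constant, then $\mathcal R_n(\varphi)$ is of exact order $n^{-1/2}$.*

Suppose that $\varphi$ is nondecreasing in $x$ and nonincreasing in $y$, as is natural for a measure of harm. Then (6) and (7) give $\Gamma(\varphi)=\Gamma(-\varphi)=0$, so both sharp bounds are estimable at the parametric rate. Table 1 shows that other natural contrasts behave differently.

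**Table 1.** Order or limit of the minimax risk. In the last row, $K\ge2$, and $Y$ counts admissions and discharges, so that an odd count means being in hospital.

| Estimand | $\varphi(x,y)$ | Lower bound | Upper bound |
|---|---|---|---|
| Mean effect | $x-y$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Proportion with more events | $I(x>y)$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Proportion with a different count | $I(x\ne y)$ | $1/2$ | $n^{-1/2}$ |
| Effect on being in hospital at $M$ | $I(x\text{ odd})-I(y\text{ odd})$ | $1/2$ | $1/2$ |

The last row is an exit-time estimand in the terminology of Zhao et al. (2026). Its sharp bounds cannot be estimated uniformly consistently. By Theorem 2, those for the total time spent in hospital before $M$ can.

### 5.3. Confidence limits and censoring

**Proposition 1.** *Suppose that $Y(\tau)\le K$.*

*(i) Split each arm into two parts of size at least $m=\lfloor n/2\rfloor\ge1$. Let $(\hat u,\hat v)$, with values in $[0,2K]$, solve (5) for the first parts. Let $\hat P_a'$ be the empirical laws of the second parts, and for $0<\alpha<1$ put*
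$$B=\hat P_0'f_{\hat u,\hat v}+\hat P_1'g_{\hat u,\hat v}+3K\sqrt{\log(1/\alpha)/m}.$$
*Then $\Pr(\theta^+\le B)\ge1-\alpha$, and $E[B]-\theta^+\le CK\{1+\sqrt{\log(1/\alpha)}\}/\sqrt n$.*

*(ii) Let $\mathcal D$ be the set of pairs $(f_{u,v},g_{u,v})$ with $u,v$ taking values in $[0,2K]$. Let $\mathcal S$ be the set of minimizers of $P_0f+P_1g$ over the closure of $\mathcal D$ in $L_2(P_0)\times L_2(P_1)$. If $n_0=n_1=n\to\infty$, then*
$$\sqrt n(\hat\theta^+-\theta^+)\rightsquigarrow\min_{(f,g)\in\mathcal S}(\mathbb G_0f+\mathbb G_1g),$$
*where the $\mathbb G_a$ are independent $P_a$-Brownian bridges. The limit is normal if the minimizer is unique up to additive constants.*

*(iii) Suppose that some histories are censored. Let $W_i\ge0$ be bounded weights that vanish for censored individuals, with $(O_i,W_i)$ i.i.d. within arms and $E[W_i\mid O_i,A_i]=1$. Let $\hat W_i\ge0$ be estimates that also vanish for censored individuals, with $n_a^{-1}\sum_{i:A_i=a}|\hat W_i-W_i|=O_p(n^{-1/2})$. Then the bounds computed from the normalized $\hat W$-weighted empirical laws have error $O_p(n^{-1/2})$.*

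Part (iii) covers Kaplan–Meier weights when censoring is independent of the history given treatment and complete follow-up has positive probability. Alternatively, $T$ can be defined as the time of death or dropout. No censoring assumption is then needed, and (1) refers to the time spent alive and under follow-up under both treatments.

### 5.4. Restricting the effect on survival

An investigator may believe that treatment changes the restricted lifetime by at most $\delta$ on average. Let $\theta^+_\delta$ be the supremum of (1) over couplings with $E|T^1-T^0|\le\delta$. The smallest value of $\delta$ that is compatible with the data is
$$\delta_0=\int_0^\tau|P_0(T>t)-P_1(T>t)|\,dt.$$
Let $\theta^+[\lambda]$ be the bound (5) with the treated outcome replaced by $Y(t)+2\lambda(t\wedge T)$.

**Proposition 2.** *If $Y(\tau)\le K$ and $\delta>\delta_0$, then*
$$\theta_\delta^+=\min_{\lambda\ge0}\big\{\theta^+[\lambda]+\lambda(\delta-P_0T-P_1T)\big\}.\tag{8}$$
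*Its empirical version, set to zero when no empirical coupling is feasible, satisfies*
$$E|\hat\theta_\delta^+-\theta_\delta^+|\le\frac{CK}{\sqrt n}\Big(1+\frac{\tau}{\delta-\delta_0}\Big).$$

## 6. Example: more events and fewer deaths

Consider a hypothetical trial with $\tau=3$. In the control arm, 30% die at time 1 without an event. The others survive and have one event, at time 0.5. In the treated arm nobody dies. There, 30% have events at times 0.5 and 1.5, another 30% have events at times 0.5 and 2.5, and 40% have none. The total effect is $1.2-0.7=0.5$.

Trimming the largest 30% of the treated counts removes 0.6 events per patient. So does trimming separately in the periods $(1,2]$ and $(2,3]$. Both approaches give the lower bound $-0.1$, and leave open that survival explains the excess.

However, each treated history has at most one event after time 1. The patients who are saved can therefore account for between 0 and 0.3 events, and the sharp interval is $[0.2,0.5]$. The lower endpoint also follows from (4), with the arms exchanged, $u\equiv2$ and $v(t)=I(t\ge1)+I(t=3)$. The treated mean of $f_{u,v}$ is $0.8$ and the control mean of $g_{u,v}$ is $-1$, so $-\theta\le-0.2$.

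## 7. Discussion

Sharp bounds on the mean direct effect require neither measured common causes nor a model for the event history, and they can be estimated at the same rate as the total effect. They can be reported beside an analysis of separable effects to show what follows from randomization alone. Theorem 3 also bears on the choice of estimand, since contrasts with similar interpretations can differ completely in whether their bounds can be learned.

The results have limitations. The bounds can be wide when deaths are common and recurrences are concentrated in few patients. Proposition 2 excludes the boundary $\delta=\delta_0$, which amounts to monotone survival when the survival curves are ordered. The laws used for the lower bound $\Gamma(\varphi)/2$ are concentrated on very short time intervals, so smoothness assumptions may restore uniform consistency. Finally, baseline covariates can tighten the bounds. Our results apply within finitely many strata, but we have not studied rates for continuous covariates.

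## Appendix A. Proof of Theorem 1

Histories form a standard Borel space under the σ-field generated by $T$ and the values $Y(t)$. Let $\Omega_K$ be the set of histories with $Y(\tau)\le K$. Let $\mathcal H_K$ contain all $f_{u,v}$ and $g_{u,v}$ for nondecreasing $u,v$ with values in $[0,2K]$. On $\Omega_K$,
$$0\le f_{u,v}\le2K,\qquad-2K\le g_{u,v}\le K.$$
For a signed measure $\mu$ on $\Omega_K$, write $\|\mu\|_K=\sup_{h\in\mathcal H_K}|\mu h|$. Expectations of suprema are outer expectations where necessary.

**Lemma 1.** *For finitely supported laws on $\Omega_K$, (5) holds, and the infimum is attained by $u,v$ with values in $[0,2K]$.*

*Proof.* Linear programming duality gives functions $f,g$ on the two supports with $f(O^0)+g(O^1)\ge c(O^0,O^1)$ and $P_0f+P_1g=\theta^+$. Shift them by opposite constants so that $\min f=0$. Since $c\ge-K$, we then have $g\ge-K$. With histories ranging over the supports, define
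$$
\begin{aligned}
u(t)&=2K\wedge\min\{Y^0(T^0)+f(O^0):T^0\ge t\},\\
v(t)&=0\vee\max\{Y^1(T^1)-g(O^1):T^1\le t\},
\end{aligned}
$$
where $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. Both functions are nondecreasing, with values in $[0,2K]$. By (4), it suffices to show that $f_{u,v}\le f$ and $g_{u,v}\le g$ on the supports.

Fix $O^0$. By definition, $u(T^0)-Y^0(T^0)\le f(O^0)$. Let $s\le T^0$. If $v(s)=0$, then $v(s)-Y^0(s)\le0\le f(O^0)$. Otherwise $v(s)$ is attained at some $O^1$ with $T^1\le s$. For this pair $M=T^1\le s$, so
$$v(s)-Y^0(s)\le Y^1(M)-g(O^1)-Y^0(M)\le f(O^0).$$

Now fix $O^1$. By definition, $Y^1(T^1)-v(T^1)\le g(O^1)$. Let $s\le T^1$. If $u(s)=2K$, then $Y^1(s)-u(s)\le-K\le g(O^1)$. Otherwise $u(s)$ is attained at some $O^0$ with $T^0\ge s$. For this pair $s\le M\le T^0$, so
$$Y^1(s)-u(s)\le Y^1(M)-Y^0(M)-f(O^0)\le g(O^1).\qquad\square$$

**Lemma 2.** *For every law $P$ on $\Omega_K$ and $0<\varepsilon\le1$, the class $\mathcal H_K$ is covered by at most $\exp\{C\varepsilon^{-1}\log(2/\varepsilon)\}$ brackets of $L_2(P)$-size $3K\varepsilon$, and it is $P$-Donsker. If $(O_i,\kappa_i)$ are i.i.d., where $\kappa_i\ge0$ is bounded and vanishes when $O_i\notin\Omega_K$, then*
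$$E\sup_{h\in\mathcal H_K}\Big|\frac1n\sum_{i=1}^n\kappa_ih(O_i)-E[\kappa h(O)]\Big|\le CK\sqrt{\frac{E[\kappa^2]}n}.\tag{9}$$

*Proof.* By scaling, take $K=1$. Round $u$ and $v$ down to multiples of $\varepsilon$. This changes $f_{u,v}$ and $g_{u,v}$ by at most $\varepsilon$.

The sublevel sets of $u$ and $v$ are initial intervals $I$ of $[0,\tau]$, and their superlevel sets are final intervals $I'$. After rounding, $g_{u,v}$ is a maximum over $j=0,\dots,\lfloor2/\varepsilon\rfloor$ of one function of each of the forms
$$Y(T)-j\varepsilon\ \text{ if }T\in I,\qquad\qquad\sup_{s\in I,\,s\le T}Y(s)-j\varepsilon.$$
Likewise, $f_{u,v}$ is such a maximum of functions of the forms
$$j\varepsilon-Y(T)\ \text{ if }T\in I',\qquad\qquad j\varepsilon-\inf_{s\in I',\,s\le T}Y(s).$$
Each function is set to $-2$ when its condition fails or its index set is empty. These functions are measurable, and letting $\varepsilon\to0$ shows that $f_{u,v}$ and $g_{u,v}$ are measurable too. Each maximum has $d\le6/\varepsilon$ terms.

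For fixed $j$ and a fixed form, the functions take values in $[-2,2]$ and increase pointwise as the interval grows. Group them according to their $P$-mean, in bins of length $\rho$. Within a group, the pointwise infimum and supremum are limits of monotone sequences from the group, so they form a bracket of $L_1(P)$-size at most $\rho$. At most $1+4/\rho$ brackets are needed.

Take $\rho=\varepsilon^2/(4d)$. Maxima of these brackets have $L_1$-size at most $\varepsilon^2/4$ and pointwise width at most 4, and hence $L_2$-size at most $\varepsilon$. There are at most $2(1+16d/\varepsilon^2)^d$ of them. Widening each by $\varepsilon$ on both sides proves the bracketing bound.

A class with square integrable envelope $F$ and finite integral
$$J=\int_0^1\sqrt{1+\log N_{[\,]}(\varepsilon\|F\|_2)}\,d\varepsilon$$
is Donsker, and its expected uniform deviation is at most $CJ\|F\|_2/\sqrt n$ (van der Vaart and Wellner, 1996, Theorems 2.5.6 and 2.14.2). This gives the Donsker property. For (9), use the envelope $2K\kappa$, and multiply by $\kappa$ the brackets for the law of $O$ reweighted by $\kappa^2/E[\kappa^2]$. $\square$

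**Lemma 3.** *If $Y(\tau)$ has finite mean in both arms, then $E[\hat\theta^+]\le\theta^+$. Similarly, $E[\hat\psi_\varphi^+]\le\psi_\varphi^+$.*

*Proof.* Order the finitely many vertices of the $n_0\times n_1$ transportation polytope, and let $\hat\pi$ be the coupling given by the first optimal one. This choice is measurable. The measure $E[\hat\pi]$ is a coupling of $P_0$ and $P_1$, and its value is the expected empirical optimum. $\square$

*Proof of Theorem 1.* First let both laws live on $\Omega_K$. Let $D$ be the infimum in (5) over $u,v$ with values in $[0,2K]$. By (4), $\theta^+\le D$. By Lemma 1,
$$D\le\hat\theta^++\|\hat P_0-P_0\|_K+\|\hat P_1-P_1\|_K.$$
Taking expectations and using Lemmas 2 and 3 gives $D\le\theta^++CK/\sqrt n$ for every $n$. Hence $D=\theta^+$.

In general, replace $Y$ by $Y\wedge K$, and put $r_K=\sum_aP_a(Y(\tau)-K)_+$. This changes $\theta^+$ by at most $r_K$. It cannot decrease $f_{u,v}$, and it decreases $g_{u,v}$ by at most $(Y(\tau)-K)_+$. The infimum in (5) is therefore at most $\theta^++2r_K$, and $r_K\to0$. The reverse inequality is (4). $\square$

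Both sides of (5) are homogeneous in the measures. Thus, for any two pairs $(\mu_0,\mu_1)$ and $(\nu_0,\nu_1)$ of finite measures on $\Omega_K$, with equal masses within each pair,
$$|\theta^+(\mu_0,\mu_1)-\theta^+(\nu_0,\nu_1)|\le\|\mu_0-\nu_0\|_K+\|\mu_1-\nu_1\|_K.\tag{10}$$

## Appendix B. Proof of Theorem 2

Fix a coupling $\pi$ of $P_0$ and $P_1$. Put $Z=Y^0(\tau)\vee Y^1(\tau)$, and for $j\in\mathbb Z$ define
$$B_j=\{2^{j-1}<Z\le2^j\},\qquad p_j=\pi(B_j),\qquad\kappa_{aj}(O^a)=\pi(B_j\mid O^a).$$
The measures $P_{aj}=\kappa_{aj}P_a$ are the marginals of $\pi$ restricted to $B_j$. They live on $\Omega_{2^j}$, and $P_a\kappa_{aj}^2\le p_j$.

Let $Q_{aj}=\kappa_{aj}\hat P_a$, and let $q_{aj}$ be its total mass. We construct a coupling of $\hat P_0$ and $\hat P_1$. For each $j$, scale down the heavier of $Q_{0j}$ and $Q_{1j}$ until their masses agree, and couple the two optimally. By (10), this part has value at least
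$$\int_{B_j}c\,d\pi-\sum_a\|Q_{aj}-P_{aj}\|_{2^j}-2^{j+1}|q_{0j}-q_{1j}|.$$

Couple all remaining mass arbitrarily. The remaining control mass from class $j$ is at most $|q_{0j}-q_{1j}|$, and on it $c\ge-Y^0(\tau)\ge-2^j$. Control mass that belongs to no class has $Y^0(\tau)=0$, so on it $c\ge0$. Also $c=0$ on $\{Z=0\}$. Therefore
$$\int c\,d\pi-\hat\theta^+\le\sum_j\Big\{\sum_a\|Q_{aj}-P_{aj}\|_{2^j}+3\cdot2^j|q_{0j}-q_{1j}|\Big\}.$$

Each $q_{aj}$ has mean $p_j$ and variance at most $p_j/n$. Together with (9), this bounds the expectation of the $j$th term by $C2^j\sqrt{p_j/n}$. Since $p_j\le\pi(Z>y)$ for $2^{j-2}<y\le2^{j-1}$,
$$\sum_j2^j\sqrt{p_j}\le4\int_0^\infty\sqrt{\pi(Z>y)}\,dy\le4R.$$
Letting $\int c\,d\pi$ increase to $\theta^+$ gives $E(\theta^+-\hat\theta^+)_+\le CR/\sqrt n$. By Lemma 3,
$$E|\hat\theta^+-\theta^+|\le2E(\theta^+-\hat\theta^+)_+.$$
Exchanging the arms gives the result for $\theta^-$. $\square$

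*The moment condition.* Let $V\ge0$ have finite mean and survival function $H$, with $\int_0^\infty\sqrt{H(y)}\,dy=\infty$. Let $b$ be an increasing bijection from $[0,\tau)$ to $[0,\infty)$. Give $b(T)$ the law of $V$ in both arms, and take $Y^1(t)=b(t\wedge T^1)$ and $Y^0=0$. The quantile coupling is optimal, so $\theta^+=\int H$ and $\hat\theta^+=\int\min(\hat H_0,\hat H_1)$, where $\hat H_a$ is the empirical survival function of $b(T)$. For $n_0=n_1=n$, the central limit theorem and Fatou's lemma give
$$\sqrt n\,(\theta^+-E[\hat\theta^+])=\frac12\int_0^\infty\sqrt n\,E|\hat H_0(y)-\hat H_1(y)|\,dy\to\infty.$$
The same condition governs the empirical Wasserstein distance on the line (del Barrio et al., 1999).

## Appendix C. Proof of Theorem 3

Constant $\varphi$ is trivial, so rescale to $\min\varphi=0$ and $\max\varphi=1$. Write $\Gamma=\Gamma(\varphi)$ and $c_\varphi(O^0,O^1)=\varphi(Y^1(M),Y^0(M))$. Note that $Y^1(M)=Y^1(T^0)$ and $Y^0(M)=Y^0(T^1)$.

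### C.1. Upper bound

*Step 1: a simpler cost.* For each $(x,y)$, define two sets of pairs of histories,
$$
\begin{aligned}
E_{xy}&=\{Y^0(\tau)=y,\ T^0\le T^1\wedge S^1_{x+1}\},\\
F_{xy}&=\{Y^0(\tau)=y,\ S^1_x<T^0\}.
\end{aligned}
$$
On $E_{xy}$ we have $Y^1(M)\le x$ and $Y^0(M)=y$. On $F_{xy}$ we have $Y^1(M)\ge x$ and $Y^0(M)\le y$. Give these sets the respective scores
$$\min_{x'\le x}\varphi(x',y)\qquad\text{and}\qquad\min_{x''\ge x,\ y''\le y}\varphi(x'',y'').$$
Define two further sets, and their scores, by exchanging the roles of the arms and of the arguments of $\varphi$. On each of these sets, $c_\varphi$ is at least the score.

Let $\tilde c(O^0,O^1)$ be the largest score of a set that contains $(O^0,O^1)$. Then $\tilde c\le c_\varphi$.

Suppose that $T^0\le T^1$ and $(Y^1(M),Y^0(M))=(x,y)$. The pair then lies in both $E_{xy}$ and $F_{xy}$. By (6), the larger of their scores is at least $\varphi(x,y)-\Gamma$. If $T^1\le T^0$, use the exchanged sets and (7). Thus $\tilde c$ is defined everywhere, takes values in $[0,1]$, and satisfies
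$$c_\varphi-\Gamma\le\tilde c\le c_\varphi.\tag{11}$$

*Step 2: a class of small VC dimension.* Fix one history in any of the sets above. The corresponding set of histories in the other arm is empty or has one of the forms
$$\{Y(\tau)=k,\ T\le t\},\qquad\{Y(\tau)=k,\ T>t\},\qquad\{T\wedge S_{k+1}\ge t\},\qquad\{S_k<t\},$$
with $0\le k\le K$ and $t\in[-\infty,\infty]$. For fixed $k$ and a fixed form, these sets are nested. Include the empty set, and allow both strict and weak inequalities. We obtain $d=4(K+1)$ nested families of measurable sets, each closed under arbitrary unions.

Let $\mathcal V$ consist of all unions of one member from each family. It is also closed under arbitrary unions. If $\mathcal V$ shatters a set of points, then each point lies in a member of some family that contains none of the other points. By nestedness, two points cannot use the same family. Hence $\mathcal V$ has VC dimension at most $d$.

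The expected uniform deviation over a class of VC dimension $d$ is at most $C\sqrt{d/n}$ (Vershynin, 2018, Theorem 8.3.23). With $\Delta_a=\sup_{V\in\mathcal V}|\hat P_a(V)-P_a(V)|$, we get
$$E[\Delta_a]\le C\sqrt{K/n}.\tag{12}$$

*Step 3: dual functions.* Let $f^\circ,g^\circ$ solve the dual of the empirical transport problem with cost $\tilde c$, normalized by $\min f^\circ=0$. For all histories with at most $K$ events, define
$$g(O^1)=\max_{O^0\in\operatorname{supp}\hat P_0}\{\tilde c(O^0,O^1)-f^\circ(O^0)\},\qquad f(O^0)=\sup_{O^1}\{\tilde c(O^0,O^1)-g(O^1)\}.$$
Then $0\le g\le1$, $|f|\le1$, and $f(O^0)+g(O^1)\ge\tilde c(O^0,O^1)$ everywhere. On the samples, $f\le f^\circ$ and $g\le g^\circ$.

By Step 2, the set $\{O^0:\tilde c(O^0,O^1)>r\}$ belongs to $\mathcal V$ for every $O^1$ and $r$. The level set $\{f>r\}$ is a union of such sets, so it belongs to $\mathcal V$. The same holds for $\{g>r\}$. Integrating over $r$ gives
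$$|(\hat P_0-P_0)f|\le2\Delta_0,\qquad|(\hat P_1-P_1)g|\le\Delta_1.$$
Using both inequalities in (11),
$$\hat\psi_\varphi^+\ \ge\ \hat P_0f+\hat P_1g\ \ge\ P_0f+P_1g-2\Delta_0-\Delta_1\ \ge\ \psi_\varphi^+-\Gamma-2\Delta_0-\Delta_1.$$

*Step 4: conclusion.* By Lemma 3, $\hat\psi_\varphi^+-\psi_\varphi^+\le\hat\psi_\varphi^+-E[\hat\psi_\varphi^+]$. Combining this with Step 3,
$$|\hat\psi_\varphi^++\Gamma/2-\psi_\varphi^+|\le\Gamma/2+2\Delta_0+\Delta_1+|\hat\psi_\varphi^+-E[\hat\psi_\varphi^+]|.$$
Changing one observation changes $\hat\psi_\varphi^+$ by at most $1/n$. By the Efron–Stein inequality, its variance is at most $1/n$. The upper bound now follows from (12).

### C.2. Lower bounds

Suppose that $\Gamma>0$. By symmetry, assume that it is attained in (6), at $x'\le x\le x''$ and $y''\le y$. Divide $(\tau/2,\tau)$ into $2L$ consecutive slots, and each slot into four quarters. Define two kinds of history.

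* A control history of type $i$ has $y''$ events before $\tau/2$ and $y-y''$ events in the first quarter of slot $i$. Death occurs in the second quarter.
* A treated history of type $j$ has $x'$ events before $\tau/2$, $x-x'$ events in the first quarter of slot $j$, and $x''-x$ events in its third quarter. Death occurs in the fourth quarter.

Within these periods, draw all times independently and uniformly. For types $i$ and $j$,
$$c_\varphi=\begin{cases}\varphi(x',y),&i<j,\\ \varphi(x,y),&i=j,\\ \varphi(x'',y''),&i>j.\end{cases}$$

We use the collision argument that is standard in lower bounds for estimating total variation distance. Group the slots into $L$ pairs, and select one slot from each pair by independent fair coins. The control type is uniform on the selected slots. Under a first prior, the treated type is also uniform on the selected slots, so $\psi_\varphi^+\ge\varphi(x,y)$. Under a second prior, it is uniform on the unselected slots, so $\psi_\varphi^+\le\varphi(x,y)-\Gamma$.

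Under either prior, the $2n$ individuals fall in independent, uniformly chosen pairs of slots. Given that these pairs are distinct, the slots within them are independent and uniform. The two marginal laws of the data are therefore within total variation distance $\binom{2n}2/L\le2n^2/L$.

Let $E_1$ and $E_2$ denote expectations under these two laws. For any estimator $\tilde\psi$, the sum of the two Bayes risks is at least
$$E_1\big(\varphi(x,y)-\tilde\psi\big)_++E_2\big(\tilde\psi-\varphi(x,y)+\Gamma\big)_+\ \ge\ \Gamma\,(1-2n^2/L),$$
because the two integrands are nonnegative and sum to at least $\Gamma$. Letting $L\to\infty$ gives $\mathcal R_n(\varphi)\ge\Gamma/2$.

Finally, a nonconstant $\varphi$ differs at two points that share one coordinate. Let nobody die, fix the count in the corresponding arm, and let the other count take the two values with probabilities $p$ and $1-p$. Then $\psi_\varphi^+$ is a nonconstant affine function of $p$. The minimax risk for a Bernoulli mean is of order $n^{-1/2}$, which completes the proof. $\square$

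## Appendix D. Proofs of the propositions

*Proof of Proposition 1.* (i) Condition on the first parts. By (4), $P_0f_{\hat u,\hat v}+P_1g_{\hat u,\hat v}\ge\theta^+$. Each function has a range of length at most $3K$. By Hoeffding's inequality, the sum of the two sample means falls more than $t$ below its expectation with probability at most $\exp\{-mt^2/(9K^2)\}$. This gives the coverage. Lemmas 1–3, applied to the first parts, give
$$E[P_0f_{\hat u,\hat v}+P_1g_{\hat u,\hat v}]\le\theta^++CK/\sqrt m,$$
which bounds $E[B]$.

(ii) On $\mathcal D$, put
$$J(f,g)=P_0f+P_1g-\theta^+\ge0,\qquad Z_n(f,g)=\sqrt n\{(\hat P_0-P_0)f+(\hat P_1-P_1)g\}.$$
By Theorem 1, $\sqrt n(\hat\theta^+-\theta^+)=\inf_{\mathcal D}(\sqrt nJ+Z_n)$. By Lemma 2, the closure of $\mathcal D$ is compact, and $Z_n$ converges weakly to $\mathbb G_0f+\mathbb G_1g$, which has uniformly continuous paths.

Let $\mathcal D_\eta$ be the points of $\mathcal D$ within distance $\eta$ of $\mathcal S$. By compactness, $J$ is bounded away from zero outside $\mathcal D_\eta$. With probability tending to one, the infimum is therefore at least $\inf_{\mathcal D_\eta}Z_n$. Conversely, every point of $\mathcal D_\eta$ is within $2\eta$ of points of $\mathcal D$ with arbitrarily small $J$. The infimum is thus at most $\inf_{\mathcal D_\eta}Z_n$ plus the modulus of continuity of $Z_n$ at $2\eta$. Let $n\to\infty$ and then $\eta\to0$.

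(iii) Within arm $a$, the normalized weighted law $Q_a$ satisfies
$$\|Q_a-P_a\|_K\le\Big\|\frac1{n_a}\sum_iW_i\delta_{O_i}-P_a\Big\|_K+\frac{2K}{n_a}\sum_i|\hat W_i-W_i|+2K\Big|\frac1{n_a}\sum_i\hat W_i-1\Big|.$$
All three terms are $O_p(n^{-1/2})$, by (9) and the assumptions. Apply (10). $\square$

*Proof of Proposition 2.* Since $|T^1-T^0|=T^0+T^1-2M$, the expression in braces in (8) equals
$$\sup_\pi E_\pi\big[c-\lambda|T^1-T^0|\big]+\lambda\delta.$$
This is at least $\theta_\delta^+$ for every $\lambda\ge0$.

Put $\eta=\delta-\delta_0$. The map $r\mapsto\theta_r^+$ is concave and nondecreasing on $[\delta_0,\infty)$, with values in $[-K,K]$. It therefore has a supergradient $\lambda\in[0,2K/\eta]$ at $\delta$. For any coupling $\pi$, with $r=E_\pi|T^1-T^0|$,
$$E_\pi[c]\le\theta_r^+\le\theta_\delta^++\lambda(r-\delta).$$
This gives equality in (8) at that $\lambda$.

The empirical value $\hat\delta_0$ satisfies $E|\hat\delta_0-\delta_0|\le\tau/\sqrt n$. Hence $\hat\delta_0>\delta_0+\eta/2$ has probability at most $2\tau/(\eta\sqrt n)$, and on this event the error is at most $2K$.

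Otherwise, the minima in (8) and in its empirical version are both attained in $[0,4K/\eta]$. On this range, the transformed outcomes are bounded by $K'=K(1+8\tau/\eta)$. The functions in $\mathcal H_{K'}$, evaluated at the transformed history, are $2\tau$-Lipschitz in $\lambda$. Taking a grid in $\lambda$ adds only $C\log(2/\varepsilon)$ to the logarithm of the bracketing number in Lemma 2. By (10), the two objective functions therefore differ by at most $CK'/\sqrt n$ in expected supremum norm. This includes the error in $\lambda(P_0T+P_1T)$, and the bound follows. $\square$
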